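# Greedy approximation with two and three coordinates per atom

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how many nonzero coordinates the atoms of a dictionary need in order to make a greedy algorithm as slow as it can be on a finitely supported element. We prove that three suffice. For every constant weakness parameter $0<t\le1$, the Weak Greedy Algorithm has the same worst-case exponent for 3-sparse dictionaries as for arbitrary ones; for the Pure Greedy Algorithm this exponent is $0.182\ldots$. We also prove that two do not suffice for the Pure Greedy Algorithm. For 2-sparse dictionaries whose linear span contains the basis, its worst-case exponent on finitely supported elements is strictly larger than the general one, although smaller than $0.206$.

## 1. INTRODUCTION

This paper starts from a difference between the two examples in Temlyakov's paper [T]. Sections 2 and 3 deal with atoms having three nonzero coordinates, and Sections 4 and 5 with atoms having two.

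Let $H$ be a real Hilbert space with an orthonormal basis $\{e_i\}_{i=1}^\infty$. A dictionary $\mathcal D$ is a set of unit vectors (atoms) with dense span. With each atom $g$ we tacitly include $-g$. Let $|\cdot|_{\mathcal A_1(\mathcal D)}$ be the gauge of the closed convex hull of $\mathcal D$, and put $\rho(u):=\sup_{g\in\mathcal D}|\langle u,g\rangle|$. Then $|\langle u,v\rangle|\le\rho(u)|v|_{\mathcal A_1(\mathcal D)}$.

**Weak Greedy Algorithm (WGA($t$)).** Fix $0<t\le1$ and put $f_0:=f$. For $m\ge1$ take any $g_m\in\mathcal D$ with
$$c_m:=\langle f_{m-1},g_m\rangle\ge t\rho(f_{m-1}),$$
and put $f_m:=f_{m-1}-c_mg_m$. The case $t=1$ is the **Pure Greedy Algorithm (PGA)**.

Let $\alpha(t)$ be the supremum of those $\alpha$ for which
$$\|f_m\|\le C(\alpha,t)\,m^{-\alpha}|f|_{\mathcal A_1(\mathcal D)}\tag{1.1}$$
for all $\mathcal D$, all $f$ and all realizations of WGA($t$). The bound $\alpha(1)\ge1/6$ of [DT] was raised to $11/62$ in [KT]. Sil'nichenko [S] raised it to
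$$\alpha_0:=\frac{\gamma_0}{2(2+\gamma_0)}=0.182\ldots,$$
where $\gamma_0=1.152\ldots$ solves
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma.\tag{1.2}$$
In the other direction, examples gave $\alpha(1)\le1/3$ in [T], $0.27$ in [LT2] and $0.1898$ in [L]. Klusowski and Siegel [KS] proved that $\alpha(1)=\alpha_0$.

In the PGA examples of [T] and [KS] the $n$th atom has about $n$ nonzero coordinates. The second example of [T] slows down WGA($t$) for small $t$ by means of the Equalizer of [LT1], and its atoms have at most two. We ask whether long atoms are needed for the worst rate.

Call $\mathcal D$ *$k$-sparse* if each atom has at most $k$ nonzero coordinates and each $e_i$ is a finite linear combination of atoms. The Equalizer dictionary is 2-sparse. Let $\alpha_k(t)$ be the supremum of those $\alpha$ for which $\|f_m\|=O(m^{-\alpha})$ for every $k$-sparse $\mathcal D$, every finitely supported $f$ and every realization of WGA($t$). Clearly $\alpha(t)\le\alpha_{k+1}(t)\le\alpha_k(t)$.

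**Theorem 1.1.** *Let $0<t\le1$ and $\beta>\alpha(t)$. There are a 3-sparse dictionary, a finitely supported $f$, a constant $c>0$ and a realization of WGA($t$) with*
$$\|f_m\|\ge c\,m^{-\beta},\qquad m\ge1.$$
*Each coordinate occurs in at most $C(t,\beta)$ atoms, and for $t=1$ the realization is unique. In particular, $\alpha_k(t)=\alpha(t)$ for all $k\ge3$.*

The proof is a reduction, and it does not require knowing $\alpha(t)$. For two coordinates the answer changes.

**Theorem 1.2.** *There are absolute constants $\eta>0$ and $C$ such that, for every 2-sparse $\mathcal D$ and every realization of PGA,*
$$\|f_m\|\le C\,m^{-\alpha_0-\eta}\sum_i|\langle f,e_i\rangle|\,|e_i|_{\mathcal A_1(\mathcal D)}.\tag{1.3}$$

The gain $\eta$ cannot be large.

**Theorem 1.3.** *There is a 2-sparse dictionary with $|e_1|_{\mathcal A_1(\mathcal D)}<3$ for which a realization of PGA applied to $f=e_1$ satisfies $\|f_m\|\ge(m+1)^{-0.206}$ for all $m$.*

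Together with [KS], the three theorems give
$$\alpha_0=\alpha_3(1)=\alpha_4(1)=\cdots,\qquad \alpha_0<\alpha_2(1)\le0.206.$$

We borrow several ideas. The sequences $a_m,b_m$ of Section 2 come from [DT]. The comparison of two residuals in (4.2) is the method behind [KT] and [S]. Splitting a long linear form into short ones by storing partial sums is a standard device in reductions between linear systems (cf. [KZ]); here the greedy algorithm itself has to keep those sums up to date. The repeated splitting of coordinates in Section 5 is modelled on the Equalizer construction.

## 2. GENERAL FORMULAS

For a realization of WGA($t$) with $|f|_{\mathcal A_1(\mathcal D)}\le1$, put $a_m:=\|f_m\|^2$ and $b_m:=2+c_1+\dots+c_m$. Then
$$c_m\le1,\qquad a_m=a_{m-1}-c_m^2,\qquad |f_m|_{\mathcal A_1(\mathcal D)}\le b_m,\qquad a_m\le\rho(f_m)b_m.\tag{2.1}$$

**Lemma 2.1.** *If $\gamma>0$ and $a_m\le Cb_m^{-\gamma}$ for all $m$, then $\|f_m\|\le C'm^{-\gamma/(2(2+\gamma))}$ with $C'=C'(C,\gamma,t)$.*

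*Proof.* By (2.1), $c_{m+1}\ge ta_m(a_m/C)^{1/\gamma}$. Hence $a_{m+1}\le a_m(1-ca_m^{1+2/\gamma})$ with $c>0$. As long as $a_m>0$, the quantity $a_m^{-1-2/\gamma}$ therefore grows by at least $c$ at each step. ∎

Let $\gamma(t)\ge0$ be the supremum of those $\gamma$ for which $b_m^\gamma a_m$ is bounded uniformly over all such realizations and all $m$. By Lemma 2.1,
$$\frac{\gamma(t)}{2(2+\gamma(t))}\le\alpha(t)\le\alpha(1)<\frac14,$$
so $\gamma(t)<2$. Throughout Sections 2 and 3 we fix $\gamma$ with
$$\gamma(t)<\gamma<\min\{2,\gamma(t)+1\},\qquad \frac\gamma{2(2+\gamma)}<\beta.\tag{2.2}$$
We first turn a slow finite realization into a closed polygon.

**Lemma 2.2.** *There are a dictionary $\mathcal D_0$ and a continuous, compactly supported map $\varphi:(0,\infty)\to H$ with finitely many linear pieces such that $|\varphi'|_{\mathcal A_1(\mathcal D_0)}\le1$ and*
$$\int_0^\infty x^\gamma\big(-2\langle\varphi,\varphi'\rangle-t\rho(\varphi)\big)\,dx>0.\tag{2.3}$$
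*Here $\rho$ refers to $\mathcal D_0$.*

*Proof.* Let $K>4$ be large. Take a realization in which $b_m^\gamma a_m$ exceeds $K$, for the first time at $m=N+1$. Then $b_N^\gamma a_N\ge K/4$ and
$$1-c_{N+1}^2/a_N>(1+c_{N+1}/b_N)^{-\gamma}\ge1-\gamma c_{N+1}/b_N.$$
Thus
$$t\rho(f_N)\le c_{N+1}<\gamma a_N/b_N.\tag{2.4}$$
Let $\varphi$ vanish outside $[1,2b_N]$ and interpolate linearly the values $\varphi(1)=0$, $\varphi(b_j)=f_j$ for $0\le j\le N$, and $\varphi(2b_N)=0$. The bound on $\varphi'$ follows from (2.1).

The interval $[1,2]$ contributes at least $-12$ to (2.3). By (2.4), the interval $[b_N,2b_N]$ contributes at least $(2-\gamma)b_N^\gamma a_N/2\ge(2-\gamma)K/8$.

At $x=b_{j-1}+s$ with $0<s<c_j$ we have $-2\langle\varphi,\varphi'\rangle=2(c_j-s)$. Convexity of $\rho$ gives $t\rho(\varphi)\le c_j-s+sc_{j+1}/c_j$. So $[2,b_N]$ contributes at least
$$\frac12\sum_{j=1}^N\big(b_{j-1}^\gamma c_j^2-b_j^\gamma c_jc_{j+1}\big)\ge-\frac14\sum_{j=1}^N(b_j^\gamma-b_{j-1}^\gamma)c_j^2-\frac14b_N^\gamma c_{N+1}^2.$$
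The last term is at least $-1$ by (2.4). Take $\gamma'$ with $\gamma-1<\gamma'<\gamma(t)$. The indices with $2^k\le b_{j-1}<2^{k+1}$ satisfy $\sum c_j^2\le C2^{-k\gamma'}$, so they contribute $O(2^{k(\gamma-1-\gamma')})$ to the last sum. That sum is therefore bounded independently of $K$, and (2.3) holds for large $K$. ∎

Rescaled copies of the polygon give a self-similar curve.

**Lemma 2.3.** *There are $\epsilon>0$ and a continuous piecewise linear curve $F:(0,\infty)\to\ell_2$ such that, wherever the derivatives exist,*
$$|\langle F(\tau),F'(\tau')\rangle|\le(1-2\epsilon)\tau^{-1-\gamma},\qquad-\langle F(\tau),F'(\tau)\rangle\ge(t/2+2\epsilon)\tau^{-1-\gamma},\tag{2.5}$$
$$\|F(\tau)\|\asymp\tau^{-\gamma/2},\qquad\|F'(\tau)\|\le C\tau^{-1-\gamma/2}.\tag{2.6}$$
*Each coordinate of $F$ vanishes outside an interval of the form $[x,Cx]$. On any interval $[x,2x]$ all but at most $C$ coordinates vanish identically.*

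*Proof.* Identify the span of the values of $\varphi$ with a Euclidean space $\mathbb R^n$. Put
$$I_1:=\int x^\gamma\rho(\varphi)\,dx,\qquad I_2:=-\int x^\gamma\langle\varphi,\varphi'\rangle\,dx.$$
By (2.3) we can choose $I$ with $I_1<I<2I_2/t$. For $\theta>1$ define
$$F(\tau):=\Big(\frac{\ln\theta}I\Big)^{1/2}\bigoplus_{\nu\in\mathbb Z}\theta^{\nu\gamma/2}\varphi(\theta^\nu\tau).$$
With $x_\nu=\theta^\nu\tau$ we have
$$\tau^{1+\gamma}|\langle F(\tau),F'(\tau')\rangle|\le\frac{\ln\theta}I\sum_\nu x_\nu^{1+\gamma}\rho(\varphi(x_\nu)),$$
$$-\tau^{1+\gamma}\langle F(\tau),F'(\tau)\rangle=-\frac{\ln\theta}I\sum_\nu x_\nu^{1+\gamma}\langle\varphi(x_\nu),\varphi'(x_\nu)\rangle.$$
As $\theta\to1$, these Riemann sums tend uniformly in $\tau$ to $I_1/I<1$ and $I_2/I>t/2$. Likewise $\tau^\gamma\|F(\tau)\|^2$ tends uniformly to a positive constant. Fix $\theta$ close to 1. The remaining assertions follow from the compact support of $\varphi$. ∎

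## 3. SPECIFICATIONS

We build 3-sparse atoms that force the algorithm to follow $F$. One coordinate of an atom does the work, while the other two pass a token. The token doubles the inner product with the atom that is due next, and this compensates for the factor $1/2$ in (2.5). A *step* with a unit vector $g$ means the map $f\mapsto f-\langle f,g\rangle g$.

**3.1 The relay.** In the next lemma the $O$-constants depend only on $L$ and $C_0$. The number $h>0$ is small enough in terms of $L,C_0$, and $s$ is large enough in terms of $h,L,C_0$.

**Lemma 3.1.** *Let $L\ge3$, and let $u_1,\dots,u_L,w_1,\dots,w_L$ be orthonormal, with indices taken modulo $L$. Suppose that $\langle f,u_p\rangle=x_p$ and $\langle f,w_p\rangle=W_p+\sqrt2\,y\,\delta_{p1}$, where $1/C_0\le y\le1$. Suppose also that real numbers $k_p$ satisfy*
$$|W_p|\le C_0,\qquad sk_p^2\le C_0h,\qquad\Big|k_px_p+\frac{W_p-W_{p+1}}{\sqrt2}-y\Big|\le C_0h.\tag{3.1}$$
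*Put $R:=\lceil s/(2y)\rceil$. There are unit vectors*
$$G_p=d_pu_p+\sigma_p(w_p-w_{p+1}),\qquad d_p=(1+O(h))k_p,\qquad\sigma_p=\sqrt{(1-d_p^2)/2},$$
*such that $R$ rounds of steps with $G_1,\dots,G_L$, starting from $f$, have the following properties.*

*(a) The coordinate at $u_p$ moves monotonically from $x_p$ to exactly $x_p-sk_p$.*

*(b) Whenever $G_p$ is next in the cyclic order, including at the end, its inner product with the residual is $2y+O(h)$, and the coordinate at $w_i$ is $W_i+\sqrt2\,y\,\delta_{ip}+O(h)$.*

*(c) If $P_r$ and $Z_r$ are the inner products of the residual with $G_1$ and $w_1$ after $r$ rounds, then $|P_R-P_r|+|Z_R-Z_r|=O(h)(1-r/R)$.*

*Proof.* Take $d_p=\lambda_pk_p$ with $\lambda$ in the compact convex set
$$\mathcal K:=\{\lambda:\ |\lambda_1-1|\le\sqrt h,\ |\lambda_p-\lambda_1|\le h\ \text{for all }p\},$$
and put $\delta:=h+|\lambda_1-1|$. We have $\langle G_p,G_{p+1}\rangle=-1/2+O(h/s)$, and vectors $G_p$ that are not neighbours are orthogonal. Let $q_n$ be the coefficient of step $n$. The initial inner products with $G_1,\dots,G_L$ are $2y,y,\dots,y,0$ up to $O(\delta)$. Hence $q_1,\dots,q_L=2y+O(\delta)$.

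After step $n\ge L$, the residual is orthogonal to the vector just used. For $1\le i\le L-2$, its inner product with the vector used at step $n-i$ is $(1/2+O(h/s))q_{n-i+1}$. The remaining inner product is
$$q_{n+1}=(1+O(h/s))\,\frac{q_n+q_{n-L+2}}2.\tag{3.2}$$
There are $O(s)$ steps, so all $q_n$ equal $2y+O(\delta)$.

Up to $O(h/s)$, each of $q_{n+1},\dots,q_{n+L-1}$ is a convex combination of $q_{n-L+2},\dots,q_n$ with weight at least $2^{1-L}$ on $q_n$. So the oscillation over a block of $L-1$ terms contracts by the factor $1-2^{1-L}$, up to an error $O(h/s)$. Consequently
$$q_{n+1}-q_n=O(h/s)\quad\text{for }n\ge n_0,\qquad n_0=O(\ln(s/h)).\tag{3.3}$$

Let $\tilde f$ be the current residual, with coordinates $\tilde x_p$ at $u_p$ and $z_p$ at $w_p$. The number $d_p\tilde x_p$ changes by $O(h/s)$ in a step and by $O(h)$ in total. The $z_p$ are determined by the system
$$z_p-z_{p+1}=\frac{\langle\tilde f,G_p\rangle-d_p\tilde x_p}{\sigma_p},\qquad\sum_pz_p=\sum_pW_p+\sqrt2\,y.\tag{3.4}$$
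This gives (b) for $n\ge L$, with $\delta$ in place of $h$. For $n<L$ it follows directly from the values of $q_1,\dots,q_L$.

Sum the first equations of (3.4) over $p$. By (3.1) and (3.3), $Lq_n/2=\lambda_1Ly+O(h)$ for $n\ge n_0+L$. Let $Q_p(\lambda)$ be the sum of the $R$ coefficients of $G_p$. Then, uniformly on $\mathcal K$,
$$Q_1=\lambda_1s(1+O(h)),\qquad Q_p/Q_1\to1\quad(s\to\infty).$$
Therefore the continuous map
$$\lambda\mapsto\Big(\frac{Q_1}{Q_p}\sqrt{\frac{\lambda_1s}{Q_1}}\Big)_{p=1}^L$$
sends $\mathcal K$ into itself, and its components are $1+O(h)$. By Brouwer's theorem it has a fixed point. At that point $\delta=O(h)$ and $\lambda_pQ_p=s$ for all $p$, which proves (a) and (b).

For $r<R/2$, (c) follows from (b). For $r\ge R/2$, (3.3) and (3.4) show that $P_r$ and $Z_r$ change by $O(h/R)$ per round. ∎

**3.2 The coordinates.** We shall take $h$ small and then $j_0$ large. Only indices $j,l\ge j_0$ are used. From now on $O$-constants are independent of $h,j,j_0$. Put
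$$\tau_j:=e^{jh},\qquad\mu_j:=\tau_j^{-1-\gamma},\qquad v_j:=\frac{F(\tau_j)-F(\tau_{j+1})}{\tau_{j+1}-\tau_j},\qquad y_j:=\langle F(\tau_j),v_j\rangle.$$
Lemma 2.3 gives
$$|\langle F(\tau_j),v_l\rangle|\le(1-2\epsilon)\mu_j,\qquad y_j\ge(t/2+\epsilon)\mu_j.\tag{3.5}$$

The basis of $H$ consists of the coordinate vectors of $F$ and of two further families, *batteries* and *cells*. There is one battery $E_j$ for each $j$. Its *full charge* is $B_j:=h\tau_j^{-\gamma/2}$. The component of a vector orthogonal to all cells is its *main part*. Put $X_j:=F(\tau_j)+B_jE_j$.

For each $l$, list the basis vectors in the support of $v_l$, together with $E_l$ and $E_{l+1}$, as $u_{l,1},\dots,u_{l,L}$. Here $3\le L=L_l\le C$. Take *relay cells* $w_{l,1},\dots,w_{l,L}$. Define their *targets* $\omega_j$ by $\omega_j(w_{l,1})=0$ and
$$\frac{\omega_j(w_{l,p})-\omega_j(w_{l,p+1})}{\sqrt2}=\langle F(\tau_j),v_l\rangle-L\langle v_l,u_{l,p}\rangle\langle F(\tau_j),u_{l,p}\rangle.\tag{3.6}$$
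The right sides add up to zero, so this cyclic system is consistent.

Let $J:=\lceil1/h\rceil$. Embed each relay cell $w=w_{l,p}$ in its own *ladder* of cells $w^{(-J)},\dots,w^{(J)}$, where
$$w^{(0)}=w,\qquad\omega_j(w^{(i)}):=(1-|i|/J)\,\omega_j(w).$$
All these cells are said to have *index* $l$. We also use *free cells*, whose targets are zero.

By Lemma 2.3,
$$\omega_j(w)=O(\mu_j),\qquad\omega_{j+1}(w)-\omega_j(w)=O(h\mu_j).\tag{3.7}$$
There is also a constant $C_1$ with the following property. If $|j-l|h>C_1$, then $F$ vanishes on the support of $v_l$ throughout $[\tau_j,\tau_{j+1}]$, and $\omega_j$ vanishes on the cells of index $l$.

**3.3 The sequence of steps.** Stage $j$ consists of *tour* $j$ followed by *relay* $j$; stage $j_0$ has no tour. The relay advances the main part, and the tour resets the cells. In stage $j$ the sign $\approx$ means equality up to $O(h\mu_j)$.

A *token of height $y$ at the cell $w$* is the summand $\sqrt2\,y\,w$. Each residual of stage $j$ will have the form
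$$\text{main part}+\sum_wW(w)\,w+\text{one token},\qquad W(w)\approx\omega_j(w).\tag{3.8}$$
We start from the finitely supported element
$$f:=X_{j_0}+\sum_w\omega_{j_0}(w)\,w+\sqrt2\,y_{j_0}w_{j_0,1}.$$

*Relay $j$.* It starts with a token of height $y_j$ at $w_{j,1}$. The main part is $X_j$, except that $E_j$ may have lost a small fraction of its charge. Apply Lemma 3.1 to the residual divided by $\mu_j$, with the vectors $u_{j,p},w_{j,p}$ and
$$y=\frac{y_j}{\mu_j},\qquad s=\frac{\tau_{j+1}-\tau_j}{L\mu_j}\asymp h\tau_j^{2+\gamma}.$$
Choose the $k_p$ so that the main part arrives exactly at $X_{j+1}$. For a coordinate of $F$ this means $k_p=L\langle v_j,u_{j,p}\rangle$. In all cases $k_p=O(\tau_j^{-1-\gamma/2})$, and for the two batteries $k_px_p=O(h)$. Thus (3.1) follows from (3.6)–(3.8). At the end the token is again at $w_{j,1}$.

*The first step of tour $j$.* Take a new free cell $z$ and the *exit atom*
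$$g=dE_j+\sigma(w_{j-1,1}-z),\qquad\sigma=\sqrt{(1-d^2)/2}.$$
Let $P_r,Z_r$ refer to relay $j-1$, without the division by $\mu_{j-1}$. Let $T_r$ be the charge of $E_j$ after $r$ of its $R$ rounds. By Lemma 3.1(a) and (b), $T_R=B_j$ and $T_R-T_r=(1+O(h))(1-r/R)B_j$.

Since $\mu_j/B_j\to0$, there is a small $d>0$ with $dB_j+\sigma Z_R=P_R$, and it satisfies $dB_j\approx y_{j-1}$. By Lemma 3.1(c), for $r<R$,
$$P_r-dT_r-\sigma Z_r=(1-r/R)\big(y_{j-1}+O(h\mu_j)\big)>0.$$
After a slight increase of $d$ we have
$$0<dT_r+\sigma Z_r<P_r\quad(0\le r<R),\qquad dT_R+\sigma Z_R>P_R.\tag{3.9}$$
The step with $g$ moves the token to $z$ and preserves (3.8).

*The rest of tour $j$.* Put $y^*:=(1-\epsilon)\mu_j$. The token follows a route of distinct cells from $z$ to $w_{j,1}$, and its height changes by at most $h\mu_j$ per move. The route has three parts.

1. Along new free cells the height rises from $y_{j-1}$ to $y^*$.
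2. At height $y^*$ the token runs from end to end through every ladder whose index $l$ satisfies $|l-j|h\le C_1+1$ and $l\notin\{j-1,j\}$.
3. Along new free cells the height falls to $y_j$, and the token enters $w_{j,1}$.

The length of the route is bounded in terms of $h$. For consecutive cells $w,w'$ of the route, (3.7) and the choice of $J$ give
$$\omega_i(w)-\omega_i(w')=O(h\mu_i)\quad\text{for every }i.\tag{3.10}$$

Consider a move from $w$ at height $y$ to $w'$ at height $y'$. We prescribe the new coordinates at $w$ and $w'$ to be exactly $\omega_j(w)$ and $\omega_j(w')+\sqrt2\,y'$. So we subtract a vector
$$\Delta=DE_j+Aw-A'w',\qquad A\approx A'\approx\sqrt2\,y,$$
in which $D$ is still free. Let $B$ be the current charge of $E_j$. The new residual is orthogonal to $\Delta$ if
$$(B-D)D=A'\big(\omega_j(w')+\sqrt2\,y'\big)-A\omega_j(w).$$
The right side equals $2y^2+O(h\mu_j^2)$. Take the small root $D$. It is positive and $O(\mu_j^2/B)$, so $B=(1-o(1))B_j$ throughout the tour as $j\to\infty$.

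The move is thus a step with the atom $\Delta/\|\Delta\|$, and its coefficient is $\|\Delta\|\approx2y$. This atom, like the exit atom, has the form
$$dE_j+(2^{-1/2}+O(h))w-(2^{-1/2}+O(h))w',\qquad dB_j\approx y.\tag{3.11}$$

The errors in (3.8) do not accumulate. A cell of index $l$ is reset exactly in each tour $j$ with $|j-l|h\le C_1+1$, except in tours $l$ and $l+1$. In particular, when relay $l$ starts, its cells carry only the error of (3.7). Hence one constant $C_0$ serves for all relays.

The last visit to any cell leaves it exactly zero. The battery $E_l$ has charge in $[0,B_l]$, and is empty outside relay $l-1$, tour $l$ and relay $l$. So every coordinate is nonzero in finitely many stages only.

**3.4 The greedy inequalities.** Consider all relay atoms and all tour atoms. We show that at each moment of stage $j$ every atom $g$ other than the scheduled one satisfies
$$|\langle f_m,g\rangle|<\max\{\mu_j,q\},\tag{3.12}$$
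where $q$ is the scheduled coefficient. If the token has height $y$, then $q\approx2y$, so $q>t\mu_j$ by (3.5). Thus (3.12) makes our sequence a realization of WGA($t$), and the only one when $t=1$.

Call the inner product of an atom with the residual minus the token its *load*.

- A relay atom of index $l$ has load $\approx\langle F(\tau_j),v_l\rangle$. For $|j-l|h\le C_1+1$ this follows from (2.6), (3.6), (3.8) and Lemma 3.1(a). For other $l$ both numbers are zero.
- An atom of tour $l$ built at height $y$ has load $\approx yB/B_l$, where $B$ is the current charge of $E_l$. This follows from (3.8), (3.10) and (3.11).

All loads are therefore at most $(1-\epsilon+O(h))\mu_j$ in absolute value. This proves (3.12) for atoms that do not involve the cell $w$ holding the token. The token adds $\approx y$ to the load of an atom leaving $w$, and $\approx-y$ to that of an atom entering $w$.

**I. Relay $j$, including its initial and final moments.** Here $y=y_j$. The relay atom entering $w$ has inner product $\approx0$. Atoms of tours other than $j$ and $j+1$ have empty batteries, so their inner products are $\approx\pm y_j$. The only atom of tour $j$ that can involve $w$ is its last one. It enters $w$, and its inner product lies in $[-y_j,0]$ up to $O(h\mu_j)$. All these numbers are smaller than $\mu_j$ in absolute value.

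There remain the relay atom leaving $w$ and, if $w=w_{j,1}$, the exit atom of tour $j+1$. By (3.9), the larger of the two is the scheduled one.

**II. The interior of tour $j$.** The atom just used has inner product zero. Atoms of other tours that involve $w$ have empty batteries, so their inner products are $\approx\pm y$ with $y\le y^*$. A relay atom can involve $w$ only when $y=y^*$. Its inner product is then at most
$$(1-2\epsilon)\mu_j+y^*+O(h\mu_j)=2y^*-(\epsilon+O(h))\mu_j<q$$
in absolute value. This proves (3.12).

To complete the dictionary, take for each basis vector $e$ a new basis vector $e'$, and add the atoms $\delta_ee\pm(1-\delta_e^2)^{1/2}e'$. The coordinate at $e'$ is always zero, and the coordinate at $e$ is nonzero for finitely many steps. So (3.12) persists if $\delta_e>0$ is small enough. The dictionary is now 3-sparse, and the number of atoms involving any one coordinate is bounded in terms of $h$ and $F$.

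If step $m$ belongs to stage $j>j_0$, then counting the steps of relay $j-1$ gives $m\ge ch\tau_j^{2+\gamma}$. The norms of the residuals decrease, so
$$\|f_m\|\ge\|F(\tau_{j+1})\|\ge c'\tau_j^{-\gamma/2}\ge c''m^{-\gamma/(2(2+\gamma))}.$$
In view of (2.2), Theorem 1.1 is proved. ∎

## 4. PROOF OF THEOREM 1.2

We may assume that the sum in (1.3) equals 1, so that (2.1) applies. We write $u(k):=\langle u,e_k\rangle$. For 2-sparse atoms the bound $|\langle f_m,u\rangle|\le b_m\rho(u)$ survives when absolute values are taken coordinatewise.

**Lemma 4.1.** *Let $\rho(u_i)\le1$ for $0\le i\le n$, and put $\psi(k):=\max_i|u_i(k)|$. Then $\sum_k|f_m(k)|\psi(k)\le b_m$.*

*Proof.* For $m=0$ use $\psi(k)\le|e_k|_{\mathcal A_1(\mathcal D)}$. Consider step $m$. After changing signs of basis vectors we have $g_m=Ae_k-Be_l$ with $A,B\ge0$, and then $|A\psi(k)-B\psi(l)|\le1$. Since $f_m\perp g_m$, the pair $(f_m(k),f_m(l))$ is a multiple of $(B,A)$. Let $\sigma=\pm1$ be a common sign of its entries. Then
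$$|f_{m-1}(k)|\ge|f_m(k)|+\sigma c_mA,\qquad|f_{m-1}(l)|\ge|f_m(l)|-\sigma c_mB.$$
Hence the weighted sum increases by at most $c_m$. ∎

In this section $\gamma:=\gamma_0$ and $\Lambda:=(1+\gamma)^{1/(2+\gamma)}=1.275\ldots>\gamma$. Equation (1.2) reads
$$\Lambda-1+\Lambda^{-1-\gamma}=1/\gamma.\tag{4.1}$$
For $b_m\le x<b_{m+1}$ put
$$\varphi(x):=f_m,\qquad r(x):=\rho(f_m)=c_{m+1},\qquad a(x):=a_m-c_{m+1}(x-b_m).$$
If $b_\infty:=\lim b_m$ is finite, then $a_m\to0$ by (2.1), and we let all three functions vanish for $x\ge b_\infty$. The function $a$ is absolutely continuous and $a'=-r$. For $2\le x<y$,
$$a(x)\le\langle\varphi(x),\varphi(x)-\varphi(y)\rangle+\langle\varphi(x),\varphi(y)\rangle\le(y-x+1)r(x)+xr(y).\tag{4.2}$$
Thus the defect
$$d(x):=((\Lambda-1)x+1)r(x)+xr(\Lambda x)-a(x)$$
is nonnegative. Define
$$M(x):=x^\gamma\big((\Lambda-1)a(x)+\Lambda^{-1}a(\Lambda x)\big)-\gamma\Lambda^{-1-\gamma}\int_x^{\Lambda x}s^{\gamma-1}a(s)\,ds.$$
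From (4.1) and the monotonicity of $a$ we get
$$M'(x)=x^{\gamma-1}\big(r(x)-d(x)\big),\qquad(\gamma^{-1}-\Lambda^{-1})x^\gamma a(x)\le M(x)\le2x^\gamma a(x).\tag{4.3}$$
So far this holds for any dictionary. The next lemma uses sparsity.

**Lemma 4.2.** *There are absolute constants $\delta>0$ and $X_0$ such that $M(\Lambda^5X)\le(1-\delta)M(X)$ for $X\ge X_0$.*

*Proof.* Otherwise there is a sequence of dictionaries, realizations and numbers $X\to\infty$ with $M(X)>0$ and $M(\Lambda^5X)\ge(1-o(1))M(X)$. All limits are taken along this sequence, and we pass to subsequences freely.

*Step 1: near equality in (4.2).* Since $\int_X^\infty r\le a(X)$, formula (4.3) shows that $a(x)\asymp a(X)$ on $[X,\Lambda^5X]$ and
$$\int_X^{\Lambda^5X}d(x)\,\frac{dx}x=o(a(X)).$$
Choose $x_0\in[X,\Lambda^{1/3}X]$ so that the points $x_i:=\Lambda^{i/3}x_0$, $0\le i\le12$, satisfy $d(x_i)=o(a(X))$. By (2.1) and the definition of $d$, we have $r(x_i)\asymp a(X)/X$. We may assume that
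$$x_i/X\to\xi_i,\qquad Xr(x_i)/a(X)\to r_i\in(0,\infty).$$
Compare (4.2) for the pair $(x_i,x_{i+2})$ with the relation $d(x_i)=o(a(X))$. This gives $(r_{i+2}-r_{i+3})\xi_i\ge r_i(\xi_{i+3}-\xi_{i+2})$, so
$$r_2>r_3>\dots>r_{12}.\tag{4.4}$$

Put $u_i:=\varphi(x_i)/r(x_i)$, so that $\rho(u_i)=1$. For the pair $(x_i,x_{i+3})$, both inner products in (4.2) are within $d(x_i)$ of their bounds. Hence
$$\langle u_i,\varphi(x_i)-\varphi(x_{i+3})\rangle=x_{i+3}-x_i+o(X),\qquad 0\le i\le9,\tag{4.5}$$
$$\langle\varphi(x_i),u_j\rangle=x_i+o(X),\qquad i+3\le j\le12.\tag{4.6}$$
We obtain (4.6) first for $i=j-3$. It extends to smaller $i$ because $\langle\varphi(x_i),u_j\rangle\le x_i$ and $|\langle\varphi(x_{j-3})-\varphi(x_i),u_j\rangle|\le x_{j-3}-x_i+1$.

Let $2\le l\le8$, and let $\sum^{(l)}$ run over the steps leading from $\varphi(x_l)$ to $\varphi(x_{l+1})$. By (4.5) and (4.6),
$$\sum\nolimits^{(l)}c_m\Big(\sum_{j=l-2}^l\big(1-\langle u_j,g_m\rangle\big)+\big(1+\langle u_{12},g_m\rangle\big)\Big)=o(X).\tag{4.7}$$

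*Step 2: a limit measure.* Put $U_k:=(u_0(k),\dots,u_{12}(k))\in\mathbb R^{13}$. The measures
$$\frac{a(X)}{X^2}\sum_{k:\,U_k\ne0}|U_k|^2\,\delta_{U_k/|U_k|}$$
on the unit sphere have bounded mass, since $\|u_i\|^2\le x_i/r(x_i)$. Let $\nu$ be a weak limit. For every continuous $\Psi$ that is positively homogeneous of degree one,
$$X^{-1}\sum_k\varphi(x_i)(k)\,\Psi(U_k)\to r_i\int z_i\Psi(z)\,d\nu.\tag{4.8}$$
The same holds with $|\varphi(x_i)(k)|$ and $|z_i|$.

Put $N(z):=\max_i|z_i|$. Lemma 4.1 and (4.6) give
$$r_i\int|z_i|N\,d\nu\le\xi_i=r_i\int z_iz_j\,d\nu,\qquad j\ge i+3.\tag{4.9}$$
Thus $z_iz_j=|z_i|N$ almost everywhere. The integrands in (4.9) and in (4.11) below are even. We may therefore reflect the part of $\nu$ lying in $\{z_{12}<0\}$ through the origin. Then, almost everywhere, $z_0,\dots,z_9,z_{12}\ge0$ and
$$z_i>0\ \Longrightarrow\ z_j=N\quad\text{for all }j\ge i+3.\tag{4.10}$$

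*Step 3: nonlinear test functions.* Let $2\le l\le8$. Call a Lipschitz, positively homogeneous function $\Psi$ of degree one *$l$-monotone* if $\Psi(z+p)\le\Psi(z)$ for all $z$ and all $p\in[-1,1]^{13}$ with
$$p_{l-2}=p_{l-1}=p_l=1,\qquad p_{12}=-1.$$
Then $\Psi^\circ(z):=\Psi(z)-\Psi(-z)$ is also $l$-monotone, and $\Psi^\circ(sz)=s\Psi^\circ(z)$ for all real $s$. For an atom $g=Ae_k-Be_{k'}$ we have
$$\sum_ng(n)\Psi^\circ(U_n)=\Psi^\circ(BU_{k'}+p)-\Psi^\circ(BU_{k'}),\qquad p:=(\langle u_j,g\rangle)_{j=0}^{12}.$$
Apply this to $g_m$, multiply by $c_m$ and take $\sum^{(l)}$. By (4.7) and the Lipschitz property, the result is at most $o(X)$. So (4.8) yields
$$\int\chi_l\,\Psi^\circ\,d\nu\le0,\qquad\chi_l(z):=r_lz_l-r_{l+1}z_{l+1}.\tag{4.11}$$

*Step 4: two choices of $\Psi$.* First take
$$\Psi:=\min\big\{(\chi_l-(r_l+r_{l+1})z_{l-2})_+,\ (z_{l-2}+z_{12})_+\big\}.$$
This function is $l$-monotone, $\Psi(-z)=0$ almost everywhere, and $\chi_l\Psi\ge0$ almost everywhere. By (4.11), $\chi_l\Psi=0$ almost everywhere. If $\chi_l>0$ and $z_{l-2}=0$, then $z_l>0$, so $z_{12}=N$ and $\Psi>0$. Hence, almost everywhere, $\chi_l>0$ implies $z_{l-2}>0$. Combining this with (4.4) and (4.10), we obtain for $4\le l\le7$
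$$z_l=z_{l+1}>0\ \Longrightarrow\ z_l=z_{l+1}=z_{l+2}=N.\tag{4.12}$$

Next, for $4\le l\le7$ and $K>0$, take the $(l+1)$-monotone function
$$\Psi:=\min\big\{(z_l-z_{l-1}-K|z_{l+1}-z_l|)_+,\ (z_l+z_{12})_+\big\}.$$
Again $\Psi(-z)=0$ almost everywhere. Letting $K\to\infty$ in (4.11) gives
$$\int_{\{z_{l-1}<z_l=z_{l+1}\}}\chi_{l+1}\,(z_l-z_{l-1})\,d\nu\le0.$$
On this set $\chi_{l+1}=(r_{l+1}-r_{l+2})N>0$ by (4.12) and (4.4), so the set is null. Therefore, almost everywhere,
$$z_l=z_{l+1}=N\ \Longrightarrow\ z_{l-1}=N,\qquad4\le l\le7.\tag{4.13}$$

If $z_4>0$, then $z_7=z_8=N$ by (4.10), and four applications of (4.13) give $z_3=N$. Thus $z_4\le z_3$ almost everywhere. By (4.9) and (4.4),
$$\xi_4=r_4\int z_4z_{12}\,d\nu\le r_3\int z_3z_{12}\,d\nu=\xi_3.$$
This contradicts $\xi_4=\Lambda^{1/3}\xi_3$. ∎

Iterating Lemma 4.2 and using (4.3), we get $a_m\le Cb_m^{-\gamma'}$ with absolute constants $C$ and $\gamma'>\gamma_0$. Lemma 2.1 now gives Theorem 1.2. ∎

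## 5. PROOF OF THEOREM 1.3

Let $\kappa=0.7965\ldots$ be the positive root of $\kappa+\kappa^7=1$. Note that $\kappa^{-3}<2$. Index the basis by the vertices of a rooted tree in which each vertex has countably infinitely many children, with $e_1$ at the root. For each vertex $x$ and each child $y$ of $x$ take the atom
$$g_{xy}:=\kappa^{7/2}e_x-\kappa^{1/2}e_y.$$
Reserve one child $y_0$ of the root, which will never be used, and add the atom $\kappa^{7/2}e_1+\kappa^{1/2}e_{y_0}$. The dictionary is 2-sparse, and $|e_1|_{\mathcal A_1(\mathcal D)}\le\kappa^{-7/2}<3$.

We maintain the property that $0\le f_m(y)\le f_m(x)$ whenever $y$ is a child of $x$. Let $V$ be the largest coordinate of $f_m$. The property gives
$$|\langle f_m,g_{xy}\rangle|=\kappa^{7/2}\,|f_m(x)-\kappa^{-3}f_m(y)|\le\kappa^{7/2}V,$$
and the added atom obeys the same bound.

Among the vertices with value $V$, choose $x$ farthest from the root. Choose a child $y\ne y_0$ of $x$ with $f_m(y)=0$. Then $g_{xy}$ is a greedy choice, and the step replaces the values $(V,0)$ at $(x,y)$ by $(\kappa V,\kappa^4V)$. All nonzero values are powers of $\kappa$, so the other children of $x$ have values at most $\kappa V$. The property is preserved.

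Define $p=1.4168\ldots$ by $\kappa^p+\kappa^{4p}=1$. Every step preserves $\sum_xf_m(x)^p=1$, and $f_m$ has $m+1$ nonzero coordinates. Hölder's inequality gives
$$\|f_m\|\ge(m+1)^{1/2-1/p},\qquad\frac1p-\frac12=0.2058\ldots.$$
This proves Theorem 1.3. ∎

**Remark 5.1.** *The exact value of $\alpha_2(1)$ remains open, and the compactness argument in Lemma 4.2 gives no numerical value for $\eta$. We do not know whether the sum in (1.3) can be replaced by $|f|_{\mathcal A_1(\mathcal D)}$. The larger quantity is needed only for the case $m=0$ of Lemma 4.1.*
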